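# Exact Removal of Lists from Constrained Horn Clauses for Regular, Collapse-Invariant Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when lists can be removed from Constrained Horn Clauses with guaranteed termination and without false positives. We consider terminating first order programs, with arbitrary recursion, that inspect list elements only by comparing them. We assume that every function is: (i) *regular*, that is, over each finite set of elements it can be computed by finite-state transductions, `take`, `drop`, and linear arithmetic on lengths, and (ii) *collapse-invariant*, that is, it commutes with the monotone maps that merge no other value with its element arguments. For such programs, an algorithm that is given no lemmas turns every functional conjunction of calls, and hence every difference predicate over integers, into an equivalent formula of linear integer arithmetic. It decides list identities and properties of lengths, multiplicities, sortedness, and permutations. The assumptions hold for naive reverse, insertion sort, selection sort, and quicksort. Relativized to sorted arguments, they also hold for mergesort.

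The main tool is a zero-one principle for programs that branch on comparisons: a program satisfies (ii) as soon as it does so on inputs with at most $4v+2$ distinct elements, where $v$ bounds the number of element variables per clause. We also give a syntactic class of nested recursions where (i) always holds and (ii) is decidable, and we prove that five relaxations of that setting are undecidable.

## 1 Introduction

Many verification problems for functional programs amount to checking the satisfiability of *Constrained Horn Clauses* (CHCs) over algebraic data types (ADTs). Solvers handle clauses over Linear Integer Arithmetic (LIA) far better than clauses over lists, where proofs call for induction and, usually, for auxiliary lemmas.

De Angelis, Fioravanti, Pettorossi, and Proietti proposed to remove ADTs by transformation before solving [6]. When the result of a recursive call is passed to another recursive function, as in naive reverse or insertion sort, their algorithm introduces *difference predicates* [8]. A difference predicate is the projection of a conjunction of calls onto its integer and boolean variables, and it stands for a lemma.

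The method can fail in three ways. The transformation may diverge, it may turn a satisfiable set into an unsatisfiable one (a *false positive*), or the solver may find no LIA model of the result. By undecidability, failure can be excluded only on restricted classes of clauses, and [8] leaves the study of such classes open.

We give a class on which all three failures can be avoided. It consists of terminating list programs that inspect elements only by comparisons, and it places no restriction on the shape of recursion. Our contributions are the following.

(1) We prove a *zero-one principle* for these programs (Theorem 1). If all functions commute with the merging of element values on inputs with at most $4v+2$ distinct elements, then they do so on all inputs.

(2) We present an algorithm that removes lists from goals and from difference predicates (Theorem 2). Its output is exact and consists of LIA facts, so no invariant remains to be found. It terminates whenever the functions are collapse-invariant and are regular over finite sets of elements. Lists may be equated in the conclusion of a property, but not in its hypotheses.

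(3) We prove that regularity is automatic for *insertion programs*, a syntactic class in which recursive results may be searched and extended (Theorem 3). For these programs collapse-invariance is decidable.

(4) We show that each of five relaxations of this decidable setting leads to undecidability (Theorem 4).

The results cover seven of the eight hard problems in Table 2 of [8], including the three that the tool of that paper does not solve. They are decidability results: we give neither a complexity bound nor an implementation.

Section 2 presents an example, and Section 3 fixes notation. Section 4 states the zero-one principle, and Section 5 presents the algorithm. Section 6 examines its scope, and Section 7 discusses related work. The proofs are in the Appendix.

## 2 A Motivating Example

The following OCaml program computes the $n$ least elements of a list. The functions `append` and `take` have their usual definitions.

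```
let rec ins x l = match l with
  | [] -> [x]   | y::ys -> if x <= y then x::y::ys else y::(ins x ys);;
let rec sort l = match l with
  | [] -> []    | x::xs -> ins x (sort xs);;
let top n l = take n (sort l);;
```

We want to prove that `top` can be computed piecewise:

```
∀ n,xs,ys.  top n (append xs ys) = top n (append (top n xs) (top n ys))
```

This holds iff the clauses below, together with those for `append` and `take`, are satisfiable.

```
1. false :- append(Xs,Ys,Zs), top(N,Zs,L1), top(N,Xs,As), top(N,Ys,Bs),
            append(As,Bs,Cs), top(N,Cs,L2), L1\=L2.
2. ins(X,[],[X]).
3. ins(X,[Y|Ys],[X,Y|Ys]) :- X=<Y.
4. ins(X,[Y|Ys],[Y|Zs]) :- X>Y, ins(X,Ys,Zs).
5. sort([],[]).
6. sort([X|Xs],Zs) :- sort(Xs,Ys), ins(X,Ys,Zs).
7. top(N,Xs,Zs) :- sort(Xs,Ys), take(N,Ys,Zs).
```

Suppose that `L1` and `L2` differ at a position where `L1` holds the value $b$. Replace every value below $b$ by $b-1$ and every value above $b$ by $b+1$. If `sort` commutes with this map, we get a counterexample with three distinct values. Over three values, `sort` is a finite-state transduction, since it concatenates three filtered copies of its input. The body of clause 1 can then be turned into a LIA constraint on `N`.

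Both facts about `sort` have to be derived from its clauses, and each raises a difficulty.

First, merging values changes the outcome of comparisons. We have `ins 2 [1;0;5] = [1;0;2;5]`, and replacing 2 by 1 in the result gives `[1;0;1;5]`. However, `ins 1 [1;0;5] = [1;1;0;5]`. Thus `ins` is guaranteed to commute only with maps that keep its first argument apart, and inside `sort` that argument ranges over all elements of the list. Theorem 1 shows that it is nevertheless enough to check commutation on ten values.

Second, `sort` iterates the transduction `ins`, and iterated transductions can simulate Turing machines. Theorem 3 shows that iterating functions such as `ins` yields a finite-state transduction again.

## 3 Constrained Horn Clauses and Transductions

We use two basic types, *elem* and *num*, both ranging over $\mathbb Z$, and the type *list* of finite lists of elems. Booleans are the nums 0 and 1. An argument of an atom is a variable, $[\,]$, or $[X|t]$. We write $f(s;t)$ for an atom with input tuple $s$ and output tuple $t$.

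A *list program* is a finite set $P$ of clauses $f(s;t)\leftarrow B_1,\dots,B_n$, where each $B_j$ is a constraint or a *call* $g(s_j;t_j)$, subject to three conditions.

- **(C1)** Each constraint is a boolean combination of LIA constraints on num variables and comparisons $X\le Y$ between elem variables.
- **(C2)** Each elem or list variable of a clause has exactly one occurrence in $s$ and the outputs $t_j$ taken together. This is its first occurrence in the order $s,B_1,\dots,B_n,t$.
- **(C3)** In the least model $M(P)$, every predicate is total and functional from its inputs to its outputs.

As in [8], Condition (C3) is assumed, and it holds for translations of terminating functional programs. We write $f(a)$ for the output on input $a$.

The *elements* of a tuple of values are its elem components and the members of its lists. A map $r$ on integers acts on a tuple elementwise and leaves nums unchanged. Induction on derivations gives:

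**(F)** The elements of $f(a)$ are elements of $a$. If $r$ is strictly increasing on the elements of $a$, then $f(ra)=r\,f(a)$.

Let $[m]=\{1,\dots,m\}$. We identify a list over $[m]$ with a word, and an element of $[m]$ with a one-letter word. A tuple of words is written as one word with separators and end markers.

*Transductions.* We use transductions definable in monadic second order logic (MSO), on words and on ranked trees. Nondeterministic ones may guess a labelling of their input. We need three known facts, all of them effective.

- **(T1)** MSO transductions, and also deterministic ones, are closed under composition and under concatenation of outputs [4].
- **(T2)** The Parikh image of the range of an MSO transduction on words is semilinear [4, 12]. Semilinear sets are the Presburger-definable sets, and they have existential LIA definitions [15].
- **(T3)** Consider a deterministic bottom-up tree automaton with finitely many word registers. Suppose that the registers of a node, and the final output, are concatenations of letters and of registers from the previous level, each register being used at most once. Then the automaton computes a deterministic MSO transduction. Indeed, it is a finite-copying top-down tree-to-string transducer with regular look-ahead [11].

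*Word terms* $w$ and *number terms* $n$ are defined by

$$w ::= \text{variable}\mid T(w,\dots,w)\mid \mathit{take}(n,w)\mid \mathit{drop}(n,w),\qquad n ::= \text{variable}\mid |w| \mid \pi(n,\dots,n).$$

Here $T$ is a total deterministic MSO transduction and $\pi$ is a total Presburger-definable function. The term $\mathit{take}(n,w)$ denotes the prefix of $w$ of length $\min(\max(n,0),|w|)$, and $\mathit{drop}(n,w)$ denotes the rest.

Terms can be enumerated, because totality of $T$ and of $\pi$ is decidable. They express conditionals, since for a letter $e$ the word $\mathit{take}(n,e)$ tells a transduction whether $n\geq1$.

**Lemma 1.** *Let $\varphi$ be a conjunction of LIA constraints on number terms, memberships of tuples of word terms in regular languages, and disequalities between word terms. Let the word variables range over a finite alphabet. Then the formula obtained by quantifying them existentially is effectively equivalent to an existential LIA formula.*

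*Proof.* See Appendix.

## 4 A Zero-One Principle for Constrained Horn Clauses

Some functions, such as `merge`, are meant for sorted lists only. A *marking* selects some input arguments of list type. An input is *legal* if its marked arguments are sorted in non-decreasing order. Under the empty marking all inputs are legal.

A monotone (that is, non-decreasing) map $r:\mathbb Z\to\mathbb Z$ *isolates* $x$ if $r(y)=r(x)$ implies $y=x$. It is a *collapse* of an input $a$ if it isolates every elem argument of $a$. Thus a collapse may merge values that occur only inside lists. Monotone maps preserve legality.

**Definition 1.** A list program is *$m$-invariant* for a marking if the following hold.

- **(I1)** Consider a ground instance of a clause with at most $m$ distinct elements. If the input of its head is legal, $B_1,\dots,B_{j-1}$ hold in $M(P)$, and $B_j$ is a call, then the input of $B_j$ is legal.
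- **(I2)** $f(ra)=r\,f(a)$ for every predicate $f$, every legal input $a$ with at most $m$ distinct elements, and every collapse $r$ of $a$.

The program is *collapse-invariant* if it is $m$-invariant for all $m$.

Condition (I2) concerns results only. The computations on $a$ and on $ra$ may use different clauses and have different lengths.

**Theorem 1 (Zero-One Principle).** *Let $P$ be a list program with at most $v$ elem variables in each clause. If $P$ is $(4v+2)$-invariant for a marking, then it is collapse-invariant for that marking.*

*Proof.* See Appendix.

For instance, let $f$ be a function of such a program from one unmarked list to one list. If $f$ sorts all lists of zeros and ones, then it sorts all lists, because it commutes with every threshold map. No regularity is needed for this conclusion.

## 5 An Algorithm for Exact List Removal

**Definition 2.** A *summary* of $f$ on $[m]$ is a tuple of terms that evaluates to $f(a)$ on every legal input $a$ over $[m]$. A list program is *regular* for a marking if each of its predicates has a summary on every $[m]$.

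A *query* $Q$ is a conjunction of:

1. a LIA constraint $c$, in which elem and num variables may be mixed;
2. a sequence of calls, in which every occurrence of a list variable in an output is the first occurrence of that variable;
3. *positive tests* $\mathit{sorted}(t)$ and $\mathit{perm}(t,t')$, and *negative tests* $\neg\mathit{sorted}(t)$, $\neg\mathit{perm}(t,t')$, and $t\neq t'$, on lists.

The test $\mathit{perm}$ is equality as multisets. The total, functional conjunctions of [8] satisfy item 2, and their calls may share inputs freely. In particular, the body of a difference predicate $\mathit{diff}(Z)\leftarrow d,F(X;Y),R(V;W)$ is a query.

A marking *fits* $Q$ if $Q$ contains $\mathit{sorted}(t)$ for every $t$ that it passes as a marked argument.

---

**Algorithm $\mathcal X$**

*Input:* a list program $P$, a query $Q$, and a tuple $Z$ of basic variables of $Q$.

*Output:* a finite set of constrained facts for a predicate $\mathit{new}(Z)$.

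Let $k$ be the number of elem variables of $Q$ plus the number of its negative tests. Let $m=\max(4v+2,\ 2k+1)$.

▪ *Summarize*$(P,Q,m;\ F)$;

▪ *Eliminate*$(Q,Z,m,F;\ \mathit{Facts})$.

---

▪ *Procedure Summarize* enumerates the pairs made of a marking that fits $Q$ and a family $F$ giving a tuple $F_f$ of terms for each predicate $f$. It reads an atom $g(b;b')$ as the equation $F_g(b)=b'$. It stops at the first pair that passes the following checks, made in this order, for all values over $[m]$.

- **(V1)** For each clause and each call $B_j$: if the head input is legal and $B_1,\dots,B_{j-1}$ hold, then the input of $B_j$ is legal.
- **(V2)** For each clause: if the head input is legal and the body holds, then the head holds.
- **(V3)** $F_f(ra)=r\,F_f(a)$ for each $f$, each legal $a$, and each monotone $r:[m]\to[m]$ that isolates, within $[m]$, the elem arguments of $a$.

▪ *Procedure Eliminate* considers each assignment $\alpha$ of values in $[m]$ to the elem variables of $Q$. By Lemma 1, it computes a LIA formula $\psi_\alpha$ on the num variables. This formula states that some lists over $[m]$ satisfy the calls and tests of $Q$ under $\alpha$. The procedure outputs the fact

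$$\mathit{new}(Z)\leftarrow c,\quad V_1<\dots<V_m,\quad \textstyle\bigwedge_X X=V_{\alpha(X)},\quad \psi_\alpha ,$$

where the $V_i$ are fresh and the existential variables of $\psi_\alpha$ become variables of the body.

**Theorem 2 (Exactness and Termination of Algorithm $\mathcal X$).** *Let $P$ be a list program and $Q$ a query.*

*(a) If $\mathcal X$ terminates, then $\mathit{new}(z)$ follows from the output facts iff $Q$ has a solution in $M(P)$ with $Z=z$.*

*(b) If $P$ is regular and collapse-invariant for some marking that fits $Q$, then $\mathcal X$ terminates.*

*Proof.* See Appendix.

The algorithm is given neither the marking nor the summaries. Outside the hypothesis of (b) it may run forever, but it never returns a wrong result.

**Corollary 1.** *Under the hypothesis of Theorem 2(b), the satisfiability of $P\cup\{\mathit{false}\leftarrow Q\}$ is decidable, and the predicate defined by $\mathit{diff}(Z)\leftarrow Q$ has a computable LIA definition.*

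Indeed, that set is satisfiable iff all output facts have unsatisfiable bodies. The LIA definition of $\mathit{diff}$ is the strongest lemma about $Z$ that $Q$ implies. For example, the predicate

```
diff(X,Y,N0,N1) :- ins(Y,S,S1), count(X,S1,N1), count(X,S,N0).
```

is turned into facts equivalent to

```
diff(X,Y,N0,N1) :- N0>=0, X=Y,  N1=N0+1.
diff(X,Y,N0,N1) :- N0>=0, X\=Y, N1=N0.
```

## 6 Scope of the Algorithm

*Sorting programs.* Two observations establish collapse-invariance in common cases.

- Suppose that every comparison in the derivation of $f(a)$ involves an elem argument of $a$. Then a collapse of $a$ preserves all these comparisons, and so it maps the derivation to a derivation. This covers `append`, `rev`, `len`, `take`, `drop`, `count`, `mem`, `ins`, `delete`, and `partition`.
- Taking the minimum and taking the sorted permutation commute with every monotone map.

All these functions have evident summaries. Hence Theorem 2(b) applies, with the empty marking, to the usual total versions of insertion sort, selection sort, and quicksort.

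For mergesort we mark both inputs of `merge`. On legal inputs it returns the sorted concatenation, and (I1) holds. Splitting a list in halves is expressed by $\mathit{take}$, $\mathit{drop}$, and $|w|$.

Thus every query about these four programs that does not call `merge` directly is decided. This includes their sortedness and permutation properties and their pairwise equivalence. We have used their correctness only to predict that $\mathcal X$ terminates. The algorithm itself does not assume it.

*Insertion programs.* Regularity is a semantic condition, and we now give a syntactic class that guarantees it. We use functional notation, which is translated into clauses in the usual way. A *guard* is a boolean combination of comparisons, and an *explicit list* is a list $[x_1,\dots,x_n]$ of elem variables.

An *inserter* is a function $g(\bar p,\mathit{xs})$ with elem parameters $\bar p$. On $[\,]$ it returns an explicit list. On $y::\mathit{ys}$ it returns, according to guards on $\bar p$ and $y$, either

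$$y::g(\bar p,\mathit{ys})\qquad\text{or}\qquad u \mathbin{+\!\!+} g'(\bar q,\mathit{ys}).$$

Here $u$ is an explicit list containing $y$, the $\bar q$ are among $\bar p,y$, and $g'$ is the identity or a previously defined inserter. In the second case we say that the inserter *stops* at $y$. Both `ins` and the addition of a last element are inserters.

An *insertion expression* is built from explicit lists and holes by $+\!\!+$ and inserters, each hole occurring once.

An *insertion program* starts from `len`, `count`, `mem`, `take`, `drop`, and $+\!\!+$. It then adds inserters and definitions of the following three forms.

- **(N)** *No recursion.* The body is built from earlier functions, list constructors, and linear arithmetic, with case distinctions by patterns, guards, and LIA conditions on nums.
- **(L)** *Linear recursion.* Mutually recursive list-valued functions $f_i(\bar p,\mathit{xs},\mathit{acc},\bar z)$ return on $\mathit{xs}=[\,]$ an expression of form (N). On $\mathit{xs}=y::\mathit{ys}$ they return, according to guards on $\bar p$ and $y$, either such an expression or $I[f_j(\bar q,\mathit{ys},J[\mathit{acc}],\bar z)]$. Here $I,J$ are insertion expressions over $\bar p,y$, and the $\bar q$ are among $\bar p,y$. The arguments $\mathit{acc}$ and $\bar z$ are optional.
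- **(P)** *Partition recursion.* A function $f(\bar p,\mathit{xs})$ returns an explicit list on $[\,]$. On $y::\mathit{ys}$ it returns, according to guards, $I[f(\bar p,\mathit{filter}_{\theta_1}\mathit{ys}),\dots,f(\bar p,\mathit{filter}_{\theta_n}\mathit{ys})]$. Here $I$ is an insertion expression, and the $\theta_j$ are pairwise exclusive guards on $\bar p$, $y$, and the filtered element.

Naive reverse, reverse with an accumulator, filters, and insertion sort have form (L). Quicksort, written with filters, has form (P).

**Theorem 3 (Insertion Programs).** *With the empty marking, every insertion program is regular, and its summaries can be constructed from its text. It is decidable whether an insertion program is collapse-invariant. If it is, then the satisfiability of every goal $\mathit{false}\leftarrow Q$, with $Q$ a query, is decidable.*

*Proof.* See Appendix.

Table 2 of [8] lists eight properties on which one of the two tools compared there fails. One is about heaps. The other seven use `append`, `rev`, `qreva`, `len`, `count`, `mem`, insertion sort, and sortedness. With the usual definitions, and sortedness read as a test, they are goals over a collapse-invariant insertion program.

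*Limits.* The next result shows that the restrictions of Theorem 3 are needed.

**Theorem 4 (Undecidability).** *The satisfiability of goals over collapse-invariant insertion programs becomes undecidable under any one of the following changes:*

*(a) an inserter may drop the element at which it stops;*

*(b) two inserters may call each other;*

*(c) a query may contain an equation between lists;*

*(d) a query may use the sum of the elements of a list;*

*(e) collapse-invariance is not required.*

*Proof.* See Appendix.

## 7 Related Work and Conclusions

The Elimination Algorithm [6] is exact, and it terminates on a class of quasi-descending clauses with acyclic goals, where no lemmas are needed. The journal version [9] of [8] gives sufficient conditions for the absence of false positives, but no termination guarantee. Catamorphism-based transformation [10] always terminates, but it relies on supplied contracts and may lose precision. Katsura et al. [18] synthesize catamorphisms from templates. In [7], properties of four sorting programs are proved by interactive transformations, and for mergesort only the preservation of sums is shown. We are not aware of a published method that is guaranteed to terminate and to be exact on a class containing these programs. Unlike the transformations above, Algorithm $\mathcal X$ does not proceed by fold/unfold steps.

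Giesl and Kapur [14] identify classes of conjectures that are decided by induction. Alur and Černý [2] decide equivalence of single-pass programs over ordered data, which cannot sort. Our proof of Theorem 3 stores words in registers as their transducers do. Solvers for sequences [17] and for list combinators [16] treat a fixed set of operators. They check given verification conditions, whereas we derive the specifications of recursive functions.

The classical zero-one principle concerns comparator networks [19]. Day, Launchbury, and Lewis [5] derive it by parametricity for programs that are handed a compare-and-swap operation. In both settings control does not depend on the data, while in Theorem 1 it does. Our passage through slightly larger abstractions resembles the view abstraction of Abdulla, Haziza, and Holík [1].

The reduction of disequality to Parikh images in Lemma 1 is due to Engelfriet and Maneth [12]. Searching for automata that are models of the clauses is a known approach for data over finite signatures [20]. The closest result to Theorem 3 is Bojańczyk's theorem that folding a quantifier-free interpretation gives an MSO transduction [3]. An inserter searches its argument, so in general it is not quantifier-free. Our proof uses Simon's sets of subsequences [21] and the positions known as rankers [22], with a decreasing budget reminiscent of match-bounds [13].

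We have shown that, for regular and collapse-invariant list programs, the lemmas that difference predicates stand for are expressible in LIA and computable. Trees, arithmetic on list elements, and functions such as duplicate removal lie outside our results. Replacing the enumeration in *Summarize* by an efficient learning procedure is left for future work.

## Appendix

### Proof of Lemma 1

Name every subterm by a variable. Using (T1), we build a nondeterministic MSO transduction that starts from the tuple of values of the word variables. It treats subterms from the inside out, and then the literals.

- For $T(w_1,\dots,w_j)$, it appends the value of this term to the tuple.
- For $\mathit{take}(n,w)$ or $\mathit{drop}(n,w)$, it guesses a factorization $w=uu'$ and appends $u$ and $u'$. We record the constraint $|u|=\min(\max(n,0),|w|)$.
- For a regular membership, it rejects the tuples that violate it.
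- For $w\ne w'$, it guesses prefixes $u$ of $w$ and $u'$ of $w'$ that are followed by different symbols, the end marker counting as a symbol. It appends $u$ and $u'$. We record $|u|=|u'|$.

We also record the definitions of the number terms and the LIA constraints of $\varphi$. Given values of the number variables, $\varphi$ has a solution iff the lengths of some output tuple satisfy the recorded constraints.

Now replace every letter of the $i$-th component by the letter $i$. By (T2), the set of length vectors is effectively Presburger-definable. Conjoin its definition with the recorded constraints and project away the auxiliary variables. ∎

### Proof of Theorem 1

Let $m=4v+2$. Call a monotone map *small* if it takes at most $2v+2$ values. Every predicate has a clause, by (C3), and so it has at most $v$ elem inputs, by (C2).

Let $E$ be a set of at most $v$ integers, and let $b<b'$. Some small map isolates the points of $E$ and separates $b$ from $b'$. To get one, take as fibres the points of $E$ and the maximal intervals of $\mathbb Z\setminus E$, and cut once more between $b$ and $b+1$. Since maps preserve lengths and nums, we obtain:

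**(Sep)** Two tuples with equal images under all small maps isolating $E$ are equal. A list whose images under all these maps are sorted is sorted.

For a legal input $a$, let $S(f,a)$ be the statement that $f(ra)=r\,f(a)$ for every *small* collapse $r$ of $a$. By (I2), it holds when $a$ has at most $m$ distinct elements.

**Claim A.** *Let $b$ be legal and let $\rho$ be a collapse of $b$. If $S(g,b)$ and $S(g,\rho b)$ hold, then $g(\rho b)=\rho\,g(b)$.*

Let $\tau$ be a small collapse of $\rho b$. Then $\tau\rho$ is a small collapse of $b$, and hence

$$\tau\rho\,g(b)=g(\tau\rho b)=\tau\,g(\rho b).$$

The claim follows by (Sep).

Now let $\sigma$ be a ground instance of a clause, and let $E$ be the set of values of its elem variables. Call a monotone map *fine* if it isolates the points of $E$ and takes at most $m$ values.

**Claim B.** *Suppose that the head input of $\sigma$ is legal, that $B_1,\dots,B_i$ hold in $\sigma$, and that $S$ holds for each of these calls whose input is legal. Then:*

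1. *$B_1,\dots,B_i$ hold in $\rho\sigma$ for every fine $\rho$;*
2. *if $B_{i+1}$ is a call, its input in $\sigma$ is legal.*

First we show that item 1 implies item 2. Let $b$ be the input of $B_{i+1}$. For fine $\rho$, the instance $\rho\sigma$ has at most $m$ distinct elements and a legal head input. By item 1 and (I1), $\rho b$ is legal. All small maps isolating $E$ are fine, so $b$ is legal by (Sep).

We prove item 1 by induction on $i$, the case $i=0$ being vacuous. If $B_i$ is a constraint, it is preserved, because $\rho$ is strictly increasing on $E$. Otherwise $B_i$ is a call $g(b;g(b))$ in $\sigma$. By item 2 for $i-1$, the input $b$ is legal, and so $S(g,b)$ holds. The elem arguments of $b$ lie in $E$, so $\rho$ is a collapse of $b$. Moreover $S(g,\rho b)$ holds, as $\rho b$ has at most $m$ distinct elements. Claim A gives $g(\rho b)=\rho\,g(b)$, that is, $B_i$ holds in $\rho\sigma$. This proves Claim B.

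Next we prove $S(f,a)$ for all legal $a$, by induction on the least height of a derivation of $f(a;f(a))$. Let $\sigma$ be the last clause instance of such a derivation. By the induction hypothesis, Claim B applies to its whole body. Hence

$$f(\rho a)=\rho\,f(a)\quad\text{for every fine }\rho. \tag{1}$$

Let $r$ be a small collapse of $a$. Split its fibres so as to isolate the points of $E$. Each point adds at most two fibres, so there are at most $(2v+2)+2v=m$ of them. Numbering them $1,2,\dots$ in increasing order gives a fine map $\rho$.

We have $r=r'\rho$ for a monotone $r'$, which we choose to have slope one outside the range of $\rho$. Then $r'$ is a collapse of $\rho a$. By (I2) for $\rho a$, and by (1),

$$f(ra)=f(r'\rho a)=r'f(\rho a)=r'\rho\,f(a)=r\,f(a).$$

Thus $S$ holds for all legal inputs. Claim A now yields (I2), and Claim B yields (I1), with no bound on the number of elements. ∎

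### Proof of Theorem 2

*The steps are effective.* Consider a call read through $F$. A num output gives an equation between number terms. For an elem or list output, matching the corresponding word term against the output argument, with values over $[m]$, is a regular condition on that term and on the elem variables of the argument. If the argument ends in a list variable, this is the first occurrence of the variable. We replace the variable everywhere by the term denoting the appropriate suffix.

Comparisons, isolation, sortedness, and their negations are regular conditions. The test $\mathit{perm}(t,t')$ says that, for each letter, the filtered copies of $t$ and $t'$ have equal lengths. Equations between words occur only as conclusions of (V2) and (V3).

Hence the negations of (V1)–(V3), and the conditions defining the $\psi_\alpha$, are finite disjunctions of formulas to which Lemma 1 applies.

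*Correctness of Summarize.* Suppose that (V1) and (V2) hold. We show that $F_f(a)=f(a)$ for all legal $a$ over $[m]$, by induction on derivations. By (C2) and (F), the last clause instance is over $[m]$. Go through its body from left to right. Each call has a legal input by (V1), and so it holds under $F$ by the induction hypothesis. Then (V2) gives $F_f(a)=f(a)$.

Thus, on legal inputs over $[m]$, truth under $F$ and truth in $M(P)$ coincide. The same left-to-right argument derives (I1) over $[m]$ from (V1).

By (F), at most $m$ elements, and likewise their images under a collapse, can be renumbered as an initial segment of $[m]$. The renumbered collapse extends to $[m]$ with slope one. So (V1)–(V3) imply that $P$ is $m$-invariant. Since $m\ge 4v+2$, Theorem 1 shows that $P$ is collapse-invariant.

*Point (a).* The marking fits $Q$. Therefore, under the tests of $Q$, all calls of $Q$ are legal, and $F$ describes them correctly over $[m]$.

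Suppose that the body of an output fact holds. Take lists over $[m]$ that witness $\psi_\alpha$, and apply the increasing map $i\mapsto V_i$. The calls are preserved by (F), the tests are preserved too, and $c$ holds. So $Q$ has a solution with the same $Z$.

Conversely, take a solution of $Q$. Let $E$ contain the values of its elem variables and at most one more value for each negative test:

- for $\neg\mathit{sorted}(t)$, an element greater than its successor;
- for $\neg\mathit{perm}(t,t')$, a value with different multiplicities in the two lists;
- for $t\ne t'$, if the lengths are equal, an element of $t$ at a position where the lists differ.

Then $|E|\le k$. Let $r$ fix the points of $E$ and send each maximal interval of $\mathbb Z\setminus E$ to one of its members. This map is monotone, isolates the points of $E$, and takes at most $2k+1\le m$ values.

Apply $r$ to the solution. The basic variables are unchanged, so $c$ still holds. The calls hold by collapse-invariance, the positive tests by monotonicity, and the negative tests by the choice of $E$. Choose $V_1<\dots<V_m$ covering the range of $r$, and renumber each $V_i$ as $i$. By (F), we obtain an assignment $\alpha$ and lists that witness $\psi_\alpha$. So the body of the fact for $\alpha$ holds with the same $Z$.

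*Point (b).* Take the given marking, and let $F$ consist of summaries on $[m]$. Suppose that the head input of a clause instance is legal and that a prefix of its body holds under $F$. From left to right, each call of the prefix is legal by (I1), and hence true in $M(P)$. Now (V1) follows from (I1), and (V2) follows because $M(P)$ is a model of $P$. Finally, (V3) follows from (I2), after extending $r$ to $\mathbb Z$ with slope one. The enumeration stops at this pair at the latest. ∎

### Proof of Theorem 3

Fix the alphabet $[m]$, and let $K\ge1$ bound the number of inserters in the program. The main step is to find, in every word, a bounded set of positions outside which no sequence of later insertions ever stops.

The *leftmost embedding* of a word $x$ in $w$ matches each letter of $x$ with its first occurrence after the previous match. Let $G_h(w)$ be the set of positions of $w$ used by the leftmost embeddings of words of length at most $h$. Each such position is the last one of some such embedding. For an interval $B$ of positions, $G_h(B)$ is computed in the factor at $B$.

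We use three properties of these sets.

- **(G1)** If $B\subseteq B'$ are intervals, then $G_h(B')\cap B\subseteq G_h(B)$. Indeed, the part of a leftmost embedding that lies in $B$ is a leftmost embedding in $B$.
- **(G2)** If $B'$ is an initial segment of $B$, then $G_h(B')\subseteq G_h(B)$. If an interval $B'\subseteq B$ starts right after a position of $G_j(B)$, then $G_h(B')\subseteq G_{j+h}(B)$, by concatenation of embeddings.
- **(G3)** Deleting positions outside $G_h(w)$ changes neither the set of subsequences of length at most $h$ nor their leftmost embeddings.

Let $\mathit{Sub}(u)$ be the set of nonempty subsequences of $u$ of length at most $K$. It has at most $N=m+\dots+m^K$ members, and $\mathit{Sub}(uu')$ is determined by $\mathit{Sub}(u)$ and $u'$. The set $G_K(w)$ consists of the positions at which $\mathit{Sub}$ of the prefix grows.

A *block* of $w$ is a maximal interval disjoint from $G_K(w)$. Its *level* $\lambda(B)$ is the size of $\mathit{Sub}$ of the prefix before it. Define

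$$\mathit{Cut}(w)=G_K(w)\ \cup\bigcup_{B\text{ block of }w}G_{K(N-\lambda(B))}(B).$$

There are at most $N+1$ blocks, so $|\mathit{Cut}(w)|$ is bounded in terms of $m$ and $K$. Write $w|D$ for the subsequence of $w$ at the positions in $D$. Applying (G3) to $w$, and then to each block, gives

$$\mathit{Cut}(w)\subseteq D\quad\text{implies}\quad \mathit{Cut}(w|D)=\mathit{Cut}(w). \tag{2}$$

**Lemma 2.** *Let $w'$ arise from $w$ by inserting letters, none of them between two positions of the same block. Then every position of $w$ that belongs to $\mathit{Cut}(w')$ belongs to $\mathit{Cut}(w)$.*

*Proof.* Let $p$ be such a position. We may assume that $p$ lies in a block $B$ of $w$, which is also an interval of $w'$. Put $h=K(N-\lambda(B))$. We must show that $p\in G_h(B)$. Let $U\subseteq U'$ be the sets $\mathit{Sub}$ of the prefixes of $w$ and of $w'$ before $B$.

Suppose that $U'=U$. Since $\mathit{Sub}$ does not grow along $B$ in $w$, it does not grow along $B$ in $w'$. So $B$ lies in a block $B'$ of $w'$ of the same level. Then $p\in G_h(B')$, and (G1) applies.

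Suppose that $U'\ne U$. Then $\lambda(B)<N$, and so $h\ge K$. If $p\in G_K(w')$, then $p\in G_K(B)\subseteq G_h(B)$ by (G1).

Otherwise $p$ lies in a block $B'$ of $w'$, whose level is at least $|U'|\geq\lambda(B)+1$. Hence $p\in G_{h-K}(B')$, and $p\in G_{h-K}(B\cap B')$ by (G1). The interval $B\cap B'$ either is an initial segment of $B$ or starts right after a position of $G_K(w')\cap B\subseteq G_K(B)$. In both cases (G2) gives $p\in G_h(B)$. ∎

**Lemma 3.** *Consider trees whose leaves are words from a fixed finite set, whose binary nodes are $+\!\!+$, and whose unary nodes are inserters of the program with parameters in $[m]$. The evaluation of these trees is a computable deterministic MSO transduction.*

*Proof.* An inserter applied to $w$ stops at most $K$ times, counting the stops of the inserters it calls. Between two stops the function and its parameters are fixed, so stopping depends only on the letter read. Hence each stop is at the first occurrence of its letter after the previous stop. The stops form a leftmost embedding, and they lie in $G_K(w)$. Boundedly many letters are inserted, next to stops or at the end, and so no block is broken. Concatenation breaks no block of either argument.

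We define an automaton as in (T3). At a node with value $w$, the state is the word $w|\mathit{Cut}(w)=e_1\cdots e_n$. The registers hold the factors $z_i$ such that

$$w=z_0\,e_1\,z_1\cdots e_n\,z_n .$$

There are finitely many states and registers, and those of the leaves are computed in advance.

Consider an inner node with value $w'$. Let $D$ consist of the newly inserted positions and the $\mathit{Cut}$ positions of the children. From the states of the children alone, we can write $w'$ as a concatenation of the letters at $D$ and the registers of the children, each used once. For $+\!\!+$ this is clear. For an inserter it holds because deleting positions at which it does not stop leaves its stops unchanged.

By Lemma 2, $\mathit{Cut}(w')\subseteq D$. By (2), $\mathit{Cut}(w')=\mathit{Cut}(w'|D)$, which is therefore determined by the states of the children. Splitting the concatenation at these positions gives the new state and registers. At the root we output $z_0e_1\cdots e_nz_n$, and (T3) applies. ∎

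We now construct summaries on $[m]$, following the order of the definitions. The initial functions have evident summaries. Form (N) is handled by substitution and conditionals. Inserters are instances of form (L).

*Form (L).* The current function and the values of $\bar p$ make up a finite state, which is driven by the letters of $\mathit{xs}$. Suppose that recursive cases are chosen at exactly the first $n$ letters, with ground insertion expressions $I_1,J_1,\dots,I_n,J_n$. This sequence, the state reached, and the unread suffix are deterministic MSO transductions of $(\bar p,\mathit{xs})$.

The result is $I_1[\cdots I_n[e]\cdots]$. Here $e$ is the value of an expression of form (N) at the accumulator $J_n[\cdots J_1[\mathit{acc}]\cdots]$. Represent a word as a comb of $+\!\!+$ nodes with leaves of length at most one. Then each of the two nested expressions is a tree that is MSO-definable from $\bar p$, $\mathit{xs}$, and the word in its hole. By Lemma 3 and (T1), their values are transductions. Composing them with the term for $e$ gives a summary.

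*Form (P).* Fix the values of $\bar p$. Every recursive call receives the subsequence of a suffix of $\mathit{xs}$ formed by the letters of some set $A\subseteq[m]$.

Put $\mathcal A_1=\{[m]\}$. If the $i$-th letter $y$ belongs to some $A\in\mathcal A_i$, obtain $\mathcal A_{i+1}$ by replacing $A$ with the nonempty sets among $A\cap\theta_1,\dots,A\cap\theta_n$. The guards are those of the case selected by $y$, read as sets of letters. Otherwise put $\mathcal A_{i+1}=\mathcal A_i$.

By induction, the members of $\mathcal A_i$ are pairwise disjoint, and they are the nonempty sets of the calls still waiting for their first element at position $i$. So each position is the head of at most one call, and a finite automaton computes the set $A$ of that call. Its $j$-th subcall has as head the first later position with a letter in $A\cap\theta_j$. If there is no such position, its argument is empty.

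Thus the tree of insertion expressions obtained by unfolding the recursion is MSO-definable from $\mathit{xs}$, with boundedly many nodes per position. Lemma 3 and (T1), with a case distinction on $\bar p$, give a summary.

Finally, to decide collapse-invariance, construct the summaries on $[4v+2]$ and check (V3). Condition (I1) is vacuous for the empty marking. The check is necessary by definition and sufficient by Theorem 1. The last assertion of Theorem 3 follows from Corollary 1. ∎

### Proof of Theorem 4

In (a)–(c), finitely many symbols are passed to the functions as elem parameters, and the goal sets them to distinct integers. Every comparison involves one of these parameters. So the programs are collapse-invariant, by the first observation of Section 6.

(a) Consider a deterministic finite automaton over the instructions $\mathit{enq}_c$ and $\mathit{deq}_c$. Queue automata simulate Turing machines, so it is undecidable whether it accepts a sequence that can be executed from the empty queue.

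A definition of form (L), with one function per state, reads the sequence and keeps the queue in its accumulator. It returns $[\mathit{err}]$ on a non-instruction or when it ends in a rejecting state. Otherwise it returns the accumulator.

The instruction $\mathit{enq}_c$ adds $c$ at the end. The instruction $\mathit{deq}_c$ drops the first element if it is $c$. In all other cases, including that of the empty list, it inserts $\mathit{err}$. No $\mathit{err}$ is ever dropped. The goal asks for a result without $\mathit{err}$, starting from the empty accumulator.

(b) Use the same program, but enclose dequeued letters in brackets instead of dropping them. Let $\mathit{deq}_c([\,])=[\mathit{err}]$ and $\mathit{skip}_c([\,])=[\,]$, and let

$$\mathit{deq}_c(y::\mathit{ys})=\begin{cases}y::\mathit{skip}_c(\mathit{ys})&\text{if }y=\langle\\ \langle\,::y::\,\rangle::\mathit{ys}&\text{else if }y=c\\ \mathit{err}::y::\mathit{ys}&\text{otherwise,}\end{cases}\qquad \mathit{skip}_c(y::\mathit{ys})=\begin{cases}y::\mathit{deq}_c(\mathit{ys})&\text{if }y=\,\rangle\\ y::\mathit{skip}_c(\mathit{ys})&\text{otherwise.}\end{cases}$$

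Since $c$ is a parameter, these are two inserters. Until an error occurs, the accumulator consists of the bracketed dequeued letters followed by the queue.

(c) Let $g,h$ be the non-erasing morphisms of an instance of Post's Correspondence Problem. Extended so as to erase foreign elements, they have form (L). The query $g(\mathit{xs})=h(\mathit{xs})$, $\mathit{len}(g(\mathit{xs}))>0$ has a solution iff the instance has one.

(d) The conditions $\mathit{count}(x,\mathit{xs})=\mathit{len}(\mathit{xs})=n$ and $\mathit{sum}(\mathit{xs})=z$ hold for some $\mathit{xs}$ iff $n\ge0$ and $z=nx$. Hence queries express Diophantine equations over the natural numbers, whose solvability is undecidable by Matiyasevich's theorem.

(e) Let $g,h$ be as in (c), with images over $\{1,\dots,d\}$. Let $\bar h$ be $h$ with $d$ added to every letter. A *run* of a list is a maximal factor of equal elements. A run of length $2d+c$, with $1\le c\le2d$, encodes the letter $c$. The run is *low* if $c\le d$, and *high* otherwise. Consider two conditions on lists.

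- $A$: the runs encode a nonempty concatenation of words $g(i)\bar h(i)$, the values of the low runs increase strictly, and so do those of the high runs.
- $B$: the runs encode a concatenation of two-letter words $c\,(c+d)$.

Both can be tested by definitions of form (L). The finite control counts the length of the current run and follows an automaton. Three parameters hold the values of the current run, the last low run, and the last high run. We claim that $A(\mathit{xs})\wedge B(\mathit{sort}(\mathit{xs}))$ is satisfiable iff the instance has a solution.

Suppose that $A(\mathit{xs})$ holds, with index sequence $x$, and that $B(\mathit{sort}(\mathit{xs}))$ holds. No low run has the same value as a high run, since sorting would merge them into a run longer than $4d$. Hence sorting permutes the runs and preserves the order within each kind. The low runs spell $g(x)$ and the high runs spell $\bar h(x)$. So $B$ gives $g(x)=h(x)$.

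Conversely, let $x=i_1\cdots i_n$ be a solution. Encode $g(i_1)\bar h(i_1)\cdots g(i_n)\bar h(i_n)$, giving the value $2j-1$ to the $j$-th low run and the value $2j$ to the $j$-th high run. This list satisfies $A$, and its sorted version satisfies $B$. ∎
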